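# Universal Invariant Graph Networks from Patterns with $O(n\log\log n)$ Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Many invariant models for graphs apply a readout network to pattern counts, or to averages of functions of a few entries of the adjacency matrix. We study how many edges these patterns need for universality on graphs with $n$ nodes. A counting argument going back to Müller (1977) shows that $O(n\log n)$ edges suffice, and a pair of unions of cycles shows that $\lfloor n/2\rfloor$ are necessary. We prove that the counting bound is not optimal: $O(n\log\log n)$ edges suffice, even for directed graphs with arbitrary real weights. In particular, invariant polynomials of degree $O(n\log\log n)$ separate all simple graphs. The proof pins a few nodes so that the remaining graph becomes sparse, and then controls the wrong positions of the pins by a result on symmetric tensors. As a further consequence, the edge reconstruction conjecture holds for all graphs with more than $Cn\log\log n$ edges.

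## 1 Introduction

An invariant model with a universal readout approximates all continuous invariant functions exactly when its features separate orbits. For graphs, the basic features are pattern counts. Homomorphism networks use them directly (NT & Maehara, 2020), and invariant polynomials in the adjacency matrix are their linear combinations (Puny et al., 2023). The number of edges of a pattern is the degree of the corresponding polynomial. It is therefore natural to ask how many edges universality requires.

Patterns with at most $n$ nodes suffice (Lovász, 1967), but they may have quadratically many edges. Since a graph has only $n!$ relabelings, $1+\log_2 n!$ edges are already enough. This bound uses nothing about the group except its order. To our knowledge, it has been open whether $o(n\log n)$ edges suffice. The same bound is the classical threshold for the edge reconstruction conjecture.

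In this paper, we answer this question. If $m(n)$ is the least number of edges that suffices, then
$$\lfloor n/2\rfloor\le m(n)\le Cn\log\log n\qquad(n\ge6).$$
The upper bound also holds for weighted directed graphs, where it bounds the number of entries read by each feature. We do not remove the remaining factor $\log\log n$.

The starting point is to pin $n/\mathrm{polylog}(n)$ nodes and classify the other nodes by their connections to the pins. For well-chosen pins, the graph is a block matrix plus an error of polylogarithmic degree. A pattern that follows the error has only $\mathrm{polylog}(n)$ choices per node, which accounts for the term $\log\log n$.

However, an invariant feature sums over all positions of the pins, including bad ones. Moreover, reading the class of a node can take $\log n$ edges. We resolve both difficulties by showing that a suitable nonzero tensor is detected by a product of functions, almost all of which read very few edges (Proposition 7). This lets us exclude the bad positions exactly and treat the small components of the error together.

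## 2 Previous Work

**Universality and Degree.** Universal invariant networks were constructed by Maron et al. (2019) and Keriven & Peyré (2019), and Chen et al. (2019) related universality to isomorphism testing. Puny et al. (2023) proposed polynomial degree as a measure of expressive power. Grochow & Urisman (2026) relate invariants of bounded degree or support to subgraph counts. For real weighted graphs, Hordan et al. (2026) prove a quadratic lower bound and a cubic upper bound on the separating degree. Our result shows that the number of variables read by each feature can nevertheless be nearly linear.

**Reconstruction.** Müller (1977), improving on Lovász (1972), proved that graphs with more than $n\log_2 n$ edges are edge-reconstructible. Versions for general group actions appear in Alon et al. (1989) and Radcliffe & Scott (2006). Better bounds are known under additional hypotheses, such as small maximum degree (Caunter and Nash-Williams; see Bondy, 1991) or Hamiltonicity (Pyber, 1990). Our treatment of large components adapts their method of counting embeddings of a spanning tree.

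**Techniques.** Pinning nodes to reduce degrees is due to Zemlyachenko (see Babai, 1981). We also use the leading monomial argument from polynomial identity testing (Forbes & Shpilka, 2013) and the halving argument from online learning (see Littlestone, 1988).

## 3 Placements and Counts

A weighted graph is a matrix $X\in\mathbb R^{n\times n}$, and $S_n$ acts by relabeling nodes. The *color* of a pair of nodes is
$$X(u,v)=(X_{uv},X_{vu},X_{uu},X_{vv},\mathbf 1[u=v]).$$
It determines the *reversed* color $X(v,u)$.

We fix non-isomorphic weighted graphs $G,H$ and write $\Sigma$ for their finite set of colors. Logarithms have base 2, $\ell=\lceil\log n\rceil$, and all implied constants are absolute. Since $n^2$ pairs always suffice, we assume in the proof of the upper bound that $n$ is large.

**Definition 1 (Placement / View).** A *placement* of $t$ pins is $a=(X;a_1,\dots,a_t)$ with $X\in\{G,H\}$ and $a_p\in[n]$. The *view* of $u\in[n]^\sigma$ is the list of all colors $X(u_i,a_p)$ and $X(u_i,u_j)$, $i<j$. The set $\Omega_\sigma$ of lists of this shape is a product of copies of $\Sigma$, which we call *coordinates*. The vector $w_a^\sigma\in\mathbb R^{\Omega_\sigma}$ records the number of tuples with each view. The view of a single node is its *type*, and the nodes of one type form a *class*.

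There are $2n^t\le2^{(t+1)\ell}$ placements.

**Definition 2 (Count / Cost).** A *count with $s$ free nodes* is a function
$$f(a)=\sum_{u\in[n]^s}\varphi(a,u),$$
where $\varphi$ is a real function of the colors of the pairs among $a_1,\dots,a_t,u_1,\dots,u_s$. It *reads $m$ pairs* if $\varphi$ depends on at most $m$ of these pairs. A function of placements has *cost* at most $m$ if it is a linear combination of counts that read $m$ pairs.

Costs and numbers of free nodes are subadditive under multiplication. The *marginal* of a function on a set of coordinates is obtained by summing out the other coordinates. The next lemma is the classical counting argument.

**Lemma 3 (Marginals).** Let $g:\Sigma^I\to\mathbb R$ be nonzero, with $I$ finite.

1. If summing out any one coordinate of $Q\subset I$ gives zero, then $|\operatorname{supp}g|\ge2^{|Q|}$.
2. Some marginal of $g$ on at most $\log|\operatorname{supp}g|$ coordinates is nonzero.
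3. Every count with $t$ pins and $s$ free nodes has cost at most $1+(t+s)\ell$.

*Proof.* For (1), slice $g$ along a coordinate $i\in Q$. At least two slices are nonzero, and induction applies to each with $Q\setminus\{i\}$. For (2), apply (1) to a nonzero marginal on a minimal set of coordinates.

For (3), at most $2n^{t+s}$ lists of colors occur. By (2), no nonzero function on these lists is orthogonal to all functions of at most $1+(t+s)\ell$ coordinates. The latter therefore span all functions on these lists. ∎

## 4 Separation Theorem for Graphs

**Theorem 4 (Separation Theorem).** There is an absolute constant $C$ such that any two non-isomorphic weighted graphs on $n\ge4$ nodes are separated by a count without pins that reads at most $Cn\log\log n$ pairs.

We first state the tools for the proof.

**Definition 5 (Leading Tensor).** For a real function $c$ of placements, the symmetric tensor
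$$\Delta=\sum_a c(a)(w_a^\sigma)^{\otimes e}$$
is *leading* if $\sum_a c(a)p(w_a^\sigma)=0$ for every polynomial $p$ of degree less than $e$. The *exponent* of a view is the largest number of times it appears in the index of a nonzero entry of $\Delta$.

Two operations preserve leading tensors.

- *Contraction* by $\varphi:\Omega_\sigma\to\mathbb R$ replaces $c(a)$ by $c(a)\langle\varphi,w_a^\sigma\rangle$ and lowers the order by one. It never increases an exponent.
- *Restriction* to a subset of the pins sums out, in every slot, the coordinates involving the other pins. The result is a leading tensor for placements of the remaining pins.

A *descendant* of $\Delta$ is a nonzero tensor obtained by a possibly empty sequence of these operations. We call $\Delta$ *$M$-thin* if the following holds for every descendant, say with $t'$ pins, and every integer $R\ge1$: at most $2R(t'+1)\ell$ further contractions give a nonzero tensor in which at most $M/R$ views have positive exponent.

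**Proposition 6 (Thinness).** Let $\Delta$ be a nonzero leading tensor.

1. If its exponents sum to at most $M$, then it is $M$-thin.
2. If $\sigma=1$, then it is $2n$-thin.

**Proposition 7 (Light Contraction).** Let $\Delta$ be a nonzero $M$-thin leading tensor of order $e$, where $M\ge n$ and $t+1\le n/\ell^6$. There are functions $\varphi_1,\dots,\varphi_e$ with $\Delta(\varphi_1,\dots,\varphi_e)\ne0$ such that all but $O(n/\ell^4)$ of them depend on $O(\log(M/n)+\log\ell)$ coordinates each.

Both propositions are proved in Appendix A. They allow us to prescribe all class sizes at low cost.

**Lemma 8 (Class Sizes).** If $t+1\le n/\ell^6$, then every function of $w_a^1$ has cost $O(n\log\ell)$.

*Proof.* By duality, it suffices to show that any $c$ that is not orthogonal to all functions of $w_a^1$ has nonzero inner product with a function of cost $O(n\log\ell)$.

On nonnegative integer vectors $w$ with sum $n$, the indicator of $w_0$ is the polynomial $\prod_\tau\binom{w(\tau)}{w_0(\tau)}$, of degree $n$. Hence the first nonzero tensor $\sum_a c(a)(w_a^1)^{\otimes e}$ has $e\le n$. It is leading and $2n$-thin.

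Proposition 7 gives a product $\prod_i\langle\varphi_i,w_a^1\rangle$ that is not orthogonal to $c$. The exceptional factors form a count with $O(n/\ell^4)$ free nodes, which has cost $O(n)$ by Lemma 3. Each other factor has cost $O(\log\ell)$. ∎

Let $B$ assign a color to each ordered pair of types. Distinct nodes $u,v$ of types $\theta,\theta'$ are *linked* if $X(u,v)\ne B(\theta,\theta')$ or $X(v,u)\ne B(\theta',\theta)$. The view of a tuple of distinct nodes determines its links. We call such a view *connected* if the links connect the tuple.

**Proposition 9 (Regular Placements).** There are $t\le n/\ell^6-1$, a map $B$, and a function $q$ of cost $O(n\log\ell)$ on placements of $t$ pins, whose support $\mathcal P$ is nonempty and satisfies the following.

1. In each $a\in\mathcal P$, every node is linked to at most $D=\ell^{48}$ nodes.
2. Let $\mu(Y)$ be the largest number of pairwise disjoint tuples with view $Y$ in any $a\in\mathcal P$. For $1\le\sigma\le\ell$,
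$$\sum_{Y\in\Omega_\sigma\text{ connected}}\mu(Y)\le n\,\ell^{O(\sigma)}.$$

The proof, which uses Lemma 8, is in Appendix B.

### 4.1 Proof of Theorem 4

Take $q$, $\mathcal P$ and $B$ from Proposition 9. Put $c(a)=q(a)$ for placements in $G$ and $c(a)=-q(a)$ for placements in $H$. It suffices to find $f$ of cost $O(n\log\ell)$ with
$$\sum_a c(a)f(a)\ne0.\tag{1}$$
Indeed, we can then expand $qf$ into counts and regard the pins as free nodes. One of these counts separates $G$ and $H$.

**Choice of a tensor.** For positive integers $\sigma_1,\dots,\sigma_r$, consider
$$\Delta=\sum_a c(a)\,w_a^{\sigma_1}\otimes\dots\otimes w_a^{\sigma_r}.$$
This is nonzero for $r=1$ and $\sigma_1=n$. To see this, take the view of $(1,\dots,n)$ in some $a_0\in\mathcal P$. It occurs only in placements isomorphic to $a_0$. These lie in the same graph as $a_0$ and have the same nonzero value of $c$.

Among the nonzero choices, minimize $s=\sum_i\sigma_i$ and then maximize $r$. Thus $s\le n$. If $s=0$, then $f=1$ satisfies (1), so assume $s>0$. We obtain two properties.

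- **(a)** The function $c$ is orthogonal to every count with fewer than $s$ free nodes.
- **(b)** It is orthogonal to every product $\prod_{i=1}^{r+1}\langle\varphi_i,w_a^{\sigma_i'}\rangle$ with $\sigma_i'\ge1$ and $\sum_i\sigma_i'=s$.

By (a), the $s$-tuples with a repeated node contribute zero to $\Delta$ in total. So every index of a nonzero entry is realized by $s$ distinct nodes in some $a\in\mathcal P$.

Let $T$ be a set of pairs of free nodes, each pair lying within one slot. Let $\Delta_T$ be the marginal of $\Delta$ that retains all types and the colors on $T$.

**Lemma 10 (Cuts).** For each $z\in\operatorname{supp}\Delta_T$ there is $z^*\in\operatorname{supp}\Delta_T$ with the same types, whose links in $T$ connect every slot. Moreover, $z$ is obtained from $z^*$ by choosing a forest in $T$ and resetting all pairs of $T$ between different trees to their $B$-colors. Isolated nodes count as trees.

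*Proof.* Suppose that the links of $z$ do not connect some slot. Divide this slot into two nonempty parts with no link between them. By (b), summing $\Delta_T$ over the colors of the crossing pairs of $T$ gives zero. Hence another point of the support differs from $z$ only on crossing pairs. Those pairs have their $B$-colors in $z$, so the new point has a crossing link and fewer components.

Repeat until all slots are connected. No color inside a component of $z$ is ever changed. A spanning forest of the links of $z$ therefore has the required property. ∎

Choose functions $\varphi_1,\dots,\varphi_r$ with $\Delta(\varphi_1,\dots,\varphi_r)\ne0$. We replace them by cheaper functions while keeping this value nonzero.

**Small slots.** Treat $\sigma=1,\dots,\ell$ in turn. Hold fixed the functions in all slots of size other than $\sigma$. What remains is a nonzero symmetric tensor, and it is leading by (a).

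Apply Lemma 10 with all pairs within slots. In any nonzero entry, the views are cuts of connected views that are realized disjointly in one placement. The exponent of a view $Z$ is thus at most the sum of $\mu(Y)$ over the connected views $Y$ of which $Z$ is a cut. A cut is specified by a partition of $[\sigma]$, so each $Y$ has at most $\sigma^\sigma\le\ell^\sigma$ cuts. By Proposition 9, the exponents sum to at most $n\ell^{O(\sigma)}$.

Propositions 6 and 7 now give new functions for these slots. All but $O(n/\ell^4)$ of them depend on $O(\sigma\log\ell)$ coordinates. Summed over all $\sigma$, the ordinary factors have cost $O(n\log\ell)$. The exceptional factors have $O(n/\ell^2)$ free nodes in total, so their product has cost $O(n)$ by Lemma 3.

**Large slots.** At most $n/\ell$ slots have size greater than $\ell$. Contracting the small slots leaves a nonzero function $g$ of the coordinates of the large slots. Choose a minimal set $Q$ on which its marginal $g_Q$ is nonzero, and put $m=|Q|$. By Lemma 3,
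$$|\operatorname{supp}g_Q|\ge2^m.$$

Let $F$ be the number of forests formed by pairs of free nodes in $Q$. A forest has at most $n$ edges, so
$$F\le\sum_{i\le n}\binom mi\le8^n(9/8)^m.$$
Apply Lemma 10 with $T$ consisting of these pairs of $Q$ and all pairs within small slots. Every point of $\operatorname{supp}g_Q$ extends to a point of $\operatorname{supp}\Delta_T$. It is therefore determined by the following choices:

- a placement in $\mathcal P$;
- a spanning tree of links in each large slot, with at most $F$ joint choices;
- the images of these trees, with at most $n$ choices per root and $D$ per other node;
- the forest that specifies the cut, with at most $F$ choices.

Consequently,
$$2^m\le2n^{t+n/\ell}D^nF^2\le2n^{t+n/\ell}(64D)^n\,2^{m/2},$$
and $m=O(n\log\ell)$.

In the large slots, use the indicator of any point of $\operatorname{supp}g_Q$. This gives a count that reads $m$ pairs. Its product with the factors from the small slots has cost $O(n\log\ell)$ and satisfies (1). ∎

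## 5 Pattern Networks and Universality

In this section, we apply Theorem 4 to networks that average functions of a few input variables, as in the reduced models of Sannai et al. (2021).

**Definition 11 (Pattern Network).** An *$m$-entry feature* is a function
$$X\mapsto\frac1{n!}\sum_{\pi\in S_n}h\big(X_{\pi(i_1)\pi(j_1)},\dots,X_{\pi(i_m)\pi(j_m)}\big).$$
An *$m$-entry network* is a multilayer perceptron (MLP) applied to finitely many such features, each with an MLP as its function $h$. The activation is continuous and not a polynomial.

**Theorem 12 (Universality).** Let $n\ge4$ and $m\ge4Cn\log\log n$. Every continuous invariant function on $\mathbb R^{n\times n}$ can be approximated by $m$-entry networks, uniformly on any compact set.

*Proof.* Given non-isomorphic $G,H$, split the count of Theorem 4 according to which free nodes coincide. Each term is a constant multiple of an $m$-entry feature, since a color involves four entries. One of the terms separates $G$ and $H$. Only finitely many values of its function $h$ matter, so we may take $h$ continuous.

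Enlarge the compact set to an invariant one. By the Stone–Weierstrass theorem on its orbit space, polynomials in continuous $m$-entry features approximate the target. The outer polynomial and the functions $h$ can in turn be approximated uniformly on compact sets by MLPs (Leshno et al., 1993). ∎

For simple graphs, let $m(n)$ be the least $m$ such that the homomorphism counts $\hom(F,\cdot)$ of connected patterns $F$ with at most $m$ edges separate all graphs on $n$ nodes.

**Theorem 13 (Separating Degree).** The number $m(n)$ is also the least degree at which invariant polynomials separate simple graphs on $n$ nodes. For $n\ge6$,
$$\lfloor n/2\rfloor\le m(n)\le Cn\log\log n.$$
In particular, $m$-entry networks are not universal when $m<\lfloor n/2\rfloor$.

*Proof.* A function of $m$ Boolean entries is a multilinear polynomial of degree at most $m$. The average of a multilinear monomial is a multiple of the number of injective homomorphisms from the corresponding pattern. Injective and ordinary homomorphism counts determine each other by Möbius inversion over identifications of nodes, and identifications do not add edges. Ordinary counts are multiplicative over components. This proves the first assertion, and Theorem 4 gives the upper bound.

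The lower bound is a standard example. Put $k=\lfloor n/2\rfloor$, and let $F$ be connected with fewer than $k$ edges. A homomorphism from $F$ to a cycle $C_p$ with $p\ge k$ misses an edge, so it lifts to the infinite path. Hence $\hom(F,C_p)=p\,h_F$ with $h_F$ independent of $p$. The graphs $C_n$ and $C_k\sqcup C_{n-k}$ therefore agree on all these counts. ∎

## 6 Edge Reconstruction

The edge deck of a simple graph is the multiset of isomorphism classes obtained by deleting one edge.

**Theorem 14 (Edge Reconstruction).** Every simple graph with $n\ge4$ nodes and more than $Cn\log\log n$ edges is determined by its edge deck.

*Proof.* The deck determines $n$ and the number $e$ of edges. A copy of a pattern with $k<e$ edges survives exactly $e-k$ deletions, so the deck determines the number of these copies (Kelly's lemma). By Theorem 4 and the first paragraph of the preceding proof, these numbers determine the graph. ∎

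We expect that the lower bound in Theorem 13 has the correct order.

**Conjecture 1.** We have $m(n)=O(n)$.

This would imply edge reconstruction for all graphs whose average degree exceeds an absolute constant.

## 7 Conclusion

We showed that patterns with $O(n\log\log n)$ edges separate graphs and give universal invariant networks. This improves the bound $O(n\log n)$ obtained from the order of the symmetric group, and it determines the separating degree of simple graphs up to a factor $\log\log n$. The results concern expressive power as $n$ grows. We have not optimized the constants, and we do not claim that the separating features can be evaluated efficiently.

## A Proof of Propositions 6 and 7

We use the following lemma.

**Lemma 15 (Removal).** Let $\Delta$ be a nonzero leading tensor with $t$ pins, and let $\mathcal U$ be a set of views of exponent less than $R$. At most $R(t+1)\ell$ contractions give a nonzero tensor in which all views of $\mathcal U$ have exponent zero.

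*Proof.* Write $\Lambda(p)=\sum_a c(a)p(w_a^\sigma)$. The entries of $\Delta$ are the values of $\Lambda$ on monomials of degree $e$. Order the variables with those of $\mathcal U$ first. Let $\nu$ be the lexicographically largest monomial of degree $e$ with $\Lambda(\nu)\ne0$.

The divisors of $\nu$ are linearly independent as functions of $a$. Otherwise, take a linear relation, and let $\eta$ be its lexicographically smallest monomial of highest degree. Multiply the relation by $\nu/\eta$ and apply $\Lambda$. Every term other than $\nu$ has lower degree, or has degree $e$ and is lexicographically larger. All these terms vanish, so $\Lambda(\nu)=0$, a contradiction.

Thus $\nu$ has at most $2n^t$ divisors, and so it involves at most $(t+1)\ell$ distinct variables. Contract by the indicator of each view of $\mathcal U$ as many times as it occurs in $\nu$. This takes at most $R(t+1)\ell$ contractions, and the result is nonzero. By the maximality of $\nu$, no view of $\mathcal U$ has positive exponent in it. ∎

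**Proof of Proposition 6.** (1) The exponent of a restricted view is at most the sum of the exponents of its preimages. Hence the exponents of every descendant sum to at most $M$. At most $M/R$ views have exponent at least $R$, and Lemma 15 removes the others.

(2) Consider a descendant with $t'$ pins and weight $c$. We maintain a set $\mathcal W$ of vectors such that $c(a)\ne0$ implies $w_a^1\in\mathcal W$. Initially, $\mathcal W$ consists of all the vectors $w_a^1$.

Suppose that a view $\tau$ has exponent at least $R$, but $w(\tau)\ge R$ for at most half of the $w\in\mathcal W$. Contract $R$ times by the indicator of $\tau$. The result is nonzero. Since the lower moments vanish, it is the leading tensor with weight
$$c(a)\prod_{i=0}^{R-1}\big(w_a^1(\tau)-i\big).$$
This weight vanishes unless $w_a^1(\tau)\ge R$, so we may discard at least half of $\mathcal W$.

The process stops after at most $(t'+1)\ell$ steps. Each $w\in\mathcal W$ has at most $n/R$ entries of size at least $R$. So at the end, at most $2n/R$ views have exponent at least $R$. Lemma 15 removes the others. ∎

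The next lemma allows us to discard pins.

**Lemma 16 (Coordinate Selection).** Let $\mathcal T\subset\Sigma^I$ be nonempty and $K\ge1$. There is $I'\subset I$ with $|I'|\le|\mathcal T|/K$ and the following property. Every nonzero $g$ supported on $\mathcal T$ whose marginal on $I'$ vanishes has a nonzero marginal on at most $\log(16K^2)$ coordinates.

*Proof.* Let $N(S)$ be the number of distinct restrictions of the points of $\mathcal T$ to $S$. Choose $I'$ maximizing $N(I')-K|I'|$. Comparison with the empty set gives the bound on $|I'|$.

Given $g$, choose a minimal $Q\subset I\setminus I'$ for which the marginal $g'$ on $I'\cup Q$ is nonzero. The marginal on $I'$ vanishes, so every fiber over $I'$ that meets $\operatorname{supp}g'$ contains at least two of its points. A fiber with $k\ge2$ restrictions contributes $k-1\ge k/2$ to $N(I'\cup Q)-N(I')$. Together with Lemma 3, this gives
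$$2^{|Q|}\le|\operatorname{supp}g'|\le2\big(N(I'\cup Q)-N(I')\big)\le2K|Q|.$$
Since $|Q|\le2\cdot2^{|Q|/2}$, we get $2^{|Q|/2}\le4K$ and $|\operatorname{supp}g'|\le16K^2$. Now apply Lemma 3(2) to $g'$. ∎

**Proof of Proposition 7.** Put $\rho=n/\ell^6$ and $K=4M/\rho$. Call a function of views *light* if it depends on at most $\log(16K^2)=O(\log(M/n)+\log\ell)$ coordinates.

Contract by light functions for as long as the tensor can be kept nonzero. If the order reaches zero, we are done. Otherwise, every light contraction of the remaining tensor vanishes. This property passes to its descendants.

We now proceed in rounds. Suppose that $t'$ pins remain, and put $R=\lceil\rho/(t'+1)\rceil$. By thinness, at most $4\rho\ell$ contractions give a nonzero tensor whose set $\mathcal T$ of views of positive exponent has size at most $M(t'+1)/\rho$. Stop if its order is zero.

Otherwise, the tensor lies in a tensor power of the space $W$ of functions that are supported on $\mathcal T$ and orthogonal to all light functions. Lemma 16 gives a set $I'$ of at most $(t'+1)/4$ coordinates such that taking the marginal on $I'$ is injective on $W$. Restrict to the pins that appear in $I'$. This restriction retains $I'$, so it is injective on $W$ and on its tensor powers. The tensor thus stays nonzero, and at most $(t'+1)/4$ pins remain.

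After at most $\ell+1$ rounds, no pins remain. The next round must stop. Otherwise we would have $I'=\emptyset$, whereas the marginal on $\emptyset$ vanishes on the nonzero space $W$ because constants are light.

The rounds use at most $4\rho\ell(\ell+2)=O(n/\ell^4)$ contractions in total. Regard all the contracting functions as functions of the original views. They are the required $\varphi_i$. ∎

## B Proof of Proposition 9

We construct $q$ as a product and always write $\mathcal P$ for the current support. Besides Lemma 8, we use the following operation.

**Lemma 17 (Witnesses).** Suppose that each $a\in\mathcal P$ has a finite set $\mathcal C(a)$ of items, called its *container*, and that there are at most $2^b$ distinct containers. Suppose that each item $y$ has a count $f_y$ such that $f_y(a)\ne0$ implies $y\in\mathcal C(a)$. We can multiply $q$ by at most $2b$ of these counts, keeping $\mathcal P$ nonempty, so that every *active* item belongs to more than two thirds of the remaining distinct containers. Here $y$ is active if $f_y$ is not identically zero on $\mathcal P$.

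*Proof.* If an active item violates the conclusion, multiply by its count. The support stays nonempty, and the number of containers is multiplied by at most $2/3$. ∎

If all containers have size at most $J$, then at most $2J$ items remain active.

**Step 1: classes that are almost homogeneous.** Put $L=\ell^8$. Among all placements with any number $t_1$ of pins, maximize
$$\log\frac{n!}{\prod_\tau w_a^1(\tau)!}-Lt_1.$$
The empty placement has value zero, so a maximizer has $t_1\le n\ell/L$. Let $q$ be the indicator that $w_a^1$ equals the vector of one maximizer. Then every $a\in\mathcal P$ is a maximizer.

Adding a pin at $u$ splits each class according to $X(u,\cdot)$. A multinomial coefficient with total $p$ and largest part $p_1$ is at least $2^{p-p_1}$. Maximality therefore gives the following property.

> $(*)$ For every $a\in\mathcal P$ and every node $u$, there are at most $L$ nodes $v$ for which $X(u,v)$ differs from a fixed most frequent value of $X(u,\cdot)$ on the class of $v$.

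We call the present classes *coarse*. If $X$ is not constant on a product $\alpha\times\beta$ of coarse classes, then some node of one class sees two colors on the other. By $(*)$, each placement has at most $2nL$ such pairs $(\alpha,\beta)$.

Apply Lemma 17 to the items $(\alpha,\beta,\gamma)$, whose count is the number of pairs in $\alpha\times\beta$ of color $\gamma$. The container of $a$ consists of the items that occur in $a$. This uses $O((t_1+1)\ell)$ free nodes. Call $(\alpha,\beta)$ *mixed* if it has two active colors. Both colors then occur in more than one third of the containers, so there are at most $6nL$ mixed pairs.

**Step 2: the map $B$.** Call a coarse class *large* if it has at least $L^2$ nodes. In one placement of $\mathcal P$, add $2L+1$ distinct pins in each large class. This adds at most $3n/L$ pins. Multiply $q$ by the indicator of the resulting vector $w^1$.

Colors record equality, so this vector determines the type of each pin. Hence, in every surviving placement, the new pins are distinct and lie in the prescribed coarse classes.

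For types $\theta,\theta'$ in coarse classes $\alpha,\beta$, define $B(\theta,\theta')$ as follows.

- If $\beta$ is large, take the majority color from $\theta$ to the new pins in $\beta$.
- If only $\alpha$ is large, take the reverse of the majority color from $\theta'$ to the new pins in $\alpha$.
- Otherwise, take a color that was active for $(\alpha,\beta)$ at the end of Step 1.

By $(*)$, each majority equals the most frequent color on the whole class. The first two cases thus make at most $2nL$ errors in any placement. The last case makes errors only on mixed pairs, and at most $L^4$ on each. So every $a\in\mathcal P$ has at most $8nL^5$ links.

**Step 3: bounded degree.** Call a node a *hub* if it has more than $D=L^6$ links. Each placement has at most $16n/L$ hubs. Choose a placement in $\mathcal P$ with the most hubs, pin all of them, and multiply $q$ by the indicator of the resulting vector $w^1$.

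This vector determines the number of links at each pin. In every surviving placement, the new pins are therefore distinct hubs. By maximality, they are all of its hubs.

Keep $B$ for the refined types, except that we use the true color when one of the two types is that of a pin. This color can be read from the other type. Pins now have no links, and assertion (1) holds. The total number of pins is at most $n(\ell+19)/L\le n/\ell^6-1$.

**Step 4: connected views.** Fix $\sigma\le\ell$ and a power of two $R\le n$. We shrink $\mathcal P$ so that
$$\#\{Y\in\Omega_\sigma\text{ connected}:\mu(Y)\ge R\}\le n\ell^{O(\sigma)}/R.\tag{2}$$
Further shrinking preserves (2). Multiplying (2) by $2R$ and summing over $R$ then gives assertion (2). Put $P=D\ell^5$.

Suppose first that $R<P$. Apply Lemma 17 to the connected views, with $f_Y(a)=w_a^\sigma(Y)$. The container of $a$ consists of the connected views that occur in $a$. By choosing a spanning tree and its image, we see that it has size at most $n(\sigma D)^\sigma$. This proves (2) and uses $O(\sigma(t+1)\ell)=O(n/\ell^4)$ free nodes.

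Now suppose that $R\ge P$, and put $R'=\lceil R/P\rceil$. Let $\Theta$ be the set of types whose classes have at least $R$ nodes. It is common to all of $\mathcal P$ and has size $k\le n/R$. A view with $\mu(Y)\ge R$ uses only types in $\Theta$, so we may assume $k\ge1$. The items are the connected views with types in $\Theta$, and $f_Y$ counts sequences of $R'$ disjoint tuples with view $Y$.

Fix a set $A$ of at most $k$ pins that distinguishes the types in $\Theta$. For each $a\in\mathcal P$, make a *record* consisting of:

- the graph $X$ and the positions of the pins in $A$;
- for each $\theta\in\Theta$, one node $u_\theta$ of that type and the set $N_\theta$ of nodes linked to it.

There are $2^{O(kD\ell)}$ possible records. We define the container from the record alone.

Let $V_\theta$ be the set of nodes $u$ whose colors to $A$ agree with $\theta$ and for which $X(u,\cdot)$ and $X(u_\theta,\cdot)$ differ in at most $2D+2$ places. These sets are disjoint. By assertion (1), $V_\theta$ contains the class of $\theta$. For $u\in V_\theta$, put
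$$N^+(u)=N_\theta\cup\{u_\theta\}\cup\{v:X(u,v)\ne X(u_\theta,v)\}.$$
This set has at most $3D+3$ elements. If $u$ has type $\theta$, then $N^+(u)$ contains every node linked to $u$. Indeed, a node outside it is not linked to $u_\theta$, and it has the same color to $u$ as to $u_\theta$.

Say that a tuple $(u_1,\dots,u_\sigma)$ *fits* an item $Y$ with types $\theta_1,\dots,\theta_\sigma$ if $u_i\in V_{\theta_i}$ for all $i$, its internal colors are those of $Y$, and $u_j\in N^+(u_i)$ whenever $i,j$ are linked in $Y$. Every tuple with view $Y$ fits $Y$. Let $\mathcal C(a)$ consist of the items fitted by at least $R'$ tuples. Then $f_Y(a)\ne0$ implies $Y\in\mathcal C(a)$.

A tuple fits at most one item. Counting spanning trees and their images again gives
$$|\mathcal C(a)|\le\frac{n\big(\sigma(3D+3)\big)^\sigma}{R'}\le\frac{n\ell^{O(\sigma)}}R.$$
Lemma 17 now yields (2). The number of free nodes it uses is
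$$O(kD\ell\cdot\sigma R')=O(nD\ell\sigma/P)=O(n/\ell^3).$$

**Total cost.** There are $O(\ell^2)$ pairs $(\sigma,R)$. All the witness counts together therefore have $O(n/\ell)$ free nodes, and their product has cost $O(n)$ by Lemma 3. Each of the three indicators in Steps 1–3 has cost $O(n\log\ell)$ by Lemma 8. Hence $q$ has cost $O(n\log\ell)$. ∎
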